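\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\err}{\mathrm{err}_\kappa}
\newcommand{\dW}{\mathsf d}
\newcommand{\eps}{\varepsilon}
\newcommand{\bPi}{\bar\Pi}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{On the Stability of Low-Rank Distillation:\\ A Dimension-Free Randomized Student}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A common way to distill a model is to replace its weight matrices by low-rank approximations. We ask whether such a student can inherit the algorithmic stability of its teacher, and find that it can if it is randomized. We construct a student of rank at most $\kappa$ whose approximation error is almost surely within a factor $1+\eps$ of the best rank-$\kappa$ error, in every unitarily invariant norm. Its law is $O(1/\eps)$-Lipschitz in the teacher's weights in the 2-Wasserstein distance. The constant is absolute: it involves no spectral gap, rank, or dimension. Hence a teacher with parameter stability $s/n$ yields a student with generalization gap $O(s/(\eps n))$ for Lipschitz losses, and we prove a matching lower bound. In contrast, every deterministic student with a fixed approximation ratio has, for large $\kappa$, a gap of order at least $\min\{1,\sqrt{\log\kappa/n}\}$ for some arbitrarily stable teacher whose own gap is zero. In a reduced-rank regression case study, our student lowers the worst-case gap from order at least $n^{-1/2}$ to order $n^{-1}$.
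\end{abstract}

\begin{IEEEkeywords}
Knowledge Distillation, Algorithmic Stability, Low-Rank Approximation, Generalization Bounds, Wasserstein Distance
\end{IEEEkeywords}

\section{Introduction}
Knowledge distillation \cite{hinton} builds a small \emph{student} from a trained \emph{teacher}, and low-rank approximation is one of its simplest forms \cite{drone}. Li and He \cite{lihe} describe both stages by stochastic kernels and bound the student's generalization gap through a divergence between them. They obtain concentration from the stability of the teacher, and their case study passes the teacher through a rank-$\kappa$ bottleneck computed by the singular value decomposition (SVD). The bottleneck adds a term linear in the sample size $n$ to their divergence bound, so the resulting guarantee is of order one. A stable teacher, however, has a gap of order $1/n$ \cite{be}. This suggests asking whether stability itself can survive the bottleneck. For the truncated SVD it does not: its condition number is $(1-\sigma_{\kappa+1}/\sigma_\kappa)^{-1}$ \cite{bv}, which is infinite at a tie. Accordingly, existing guarantees for low-rank models assume a spectral gap \cite{foster} or use covering numbers that grow with the rank \cite{soarez}.

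Several neighboring lines of work treat accuracy or stability in other forms. Randomized range finders are accurate without a spectral gap \cite{hmt,musco}, and the optimal unbiased low-rank approximation is known \cite{benzing,barnes}, but these results do not bound sensitivity to the input. Consistent low-rank approximation \cite{wz} maintains a $(1+\eps)$-optimal subspace along a stream of rows, with total squared movement $\kappa^{3/2}\eps^{-2}$ up to logarithms. Its output depends on the history, so it does not compare two separate training runs. Closest in aim are Lipschitz soft-max functions with worst-case accuracy \cite{epasto} and Lipschitz graph algorithms \cite{ky}, which measure sensitivity by a distance between output laws, as we do. We know of no earlier rank-$\kappa$ approximation with relative error $1+\eps$ and a Lipschitz constant free of the gap, the rank, and the dimension.

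Our first contribution is such an approximation, with Lipschitz constant $O(1/\eps)$ and no extra rank. It spreads the rank budget over nearly tied singular directions and then rounds this fractional allocation to a random subspace. The rounding is a Gaussian range finder \cite{hmt}, whose output has the matrix angular central Gaussian law \cite{chikuse}. The new ingredients are the allocation rule and a dimension-free bound on the leverage scores of the random subspace. Together they transfer the teacher's stability to the student at the cost of a factor $O(1/\eps)$.

Our second contribution shows that both this factor and the randomness are needed. Every $(1+\eps)$-accurate student loses a factor of order $1/\eps$, in its Lipschitz constant and in its generalization gap. Every accurate deterministic student of large rank can overfit although its teacher is arbitrarily stable and perfectly flat. Finally, we treat a bottleneck in prediction space, where the approximation metric also depends on the data.

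\section{Preliminaries and Problem Formulation}
\subsection{Notation}
We write $\|\cdot\|$ for the Frobenius or Euclidean norm. Fix $1\le\kappa<\min\{k,d\}$. A matrix $W\in\R^{k\times d}$ has singular values $\sigma_1\ge\sigma_2\ge\cdots$, padded with zeros, and orthonormal right singular vectors $v_1,\dots,v_d$. By the Eckart--Young theorem, its distance to the matrices of rank at most $\kappa$ is
\[
\err(W):=\Big(\sum_{i>\kappa}\sigma_i^2\Big)^{1/2}.
\]
The Wasserstein distance $\dW_p$ between two laws is the infimum of $(\E\|\Theta-\Theta'\|^p)^{1/p}$ over their couplings, so $\dW_1\le\dW_2$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

\subsection{Stability and Generalization Gap Definitions}
Let $D_n=(Z_1,\dots,Z_n)\sim P^{\otimes n}$. For a bounded loss $\ell$, put $L_P(W)=\E_{Z\sim P}\,\ell(W,Z)$ and $L_{D_n}(W)=\frac1n\sum_i\ell(W,Z_i)$.

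\paragraph{Teacher}
A teacher is a stochastic kernel from $D_n$ to $W_T\in\R^{k\times d}$. It is \emph{$s$-stable} if replacing one example moves the law of $W_T$ by at most $s/n$ in $\dW_1$. For deterministic teachers this is the parameter stability of \cite{lihe}. In general it is a form of Wasserstein stability \cite{raginsky}. We set $\gen_T=\E[L_P(W_T)-L_{D_n}(W_T)]$.

\paragraph{Low-Rank Student}
A rank-$\kappa$ student is a kernel $S$ that assigns to each $W$ a law $S(W)$ on matrices of rank at most $\kappa$. With $\Theta\sim S(W_T)$, we study
\[
\gen_S^{\circ}:=\E[L_P(\Theta)-L_{D_n}(\Theta)].
\]
The gap in \cite{lihe} uses the pseudo-dataset $\hat D_n$ in place of $D_n$. It equals $\gen_S^\circ$ plus the mean of $L_{D_n}(\Theta)-L_{\hat D_n}(\Theta)$, a statistic that can be computed during training.

\section{Generalization Bounds via Inherited Stability}
We give the construction and its guarantee first, followed by two lower bounds and a case study. Complete proofs are in the Appendix.

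\subsection{Upper Bound via Spectral Averaging and Rounding}
\begin{definition}[Gaussian Rounding]\label{def:round}
Let $Q=\sum_iq_iv_iv_i^\top$, with $q_i\in[0,1]$ and integer trace $r$. Put $\mathcal K=\{i:q_i=1\}$ and $\mathcal F=\{i:0<q_i<1\}$. Draw $r-|\mathcal K|$ independent centered Gaussian vectors with covariance
\[
\sum_{i\in\mathcal F}\frac{q_i}{1-q_i}\,v_iv_i^\top .
\]
Then $\mu(Q)$ is the law of the orthogonal projection onto the span of these vectors and $\{v_i:i\in\mathcal K\}$.
\end{definition}

To choose $Q$, we cover the singular values by overlapping bins on a logarithmic scale. For $\eps\in(0,1]$ let $h=\frac14\log(1+\eps)$ and
\[
\chi(u)=\frac{(1-|u|)_+^4}{(1-|u|)^4+u^4},\qquad
\chi_b(\sigma)=\chi\Big(\frac{\log\sigma}{h}-b\Big),
\]
for $b\in\mathbb Z$, with $\chi_b(0)=0$. The $\chi_b$ sum to one on $(0,\infty)$. Each bin collects its share of the top $\kappa$ directions and redistributes it over all of its members:
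\begin{equation}\label{eq:weights}
\begin{gathered}
a_b=\sum_{j\le\kappa}\chi_b(\sigma_j),\qquad m_b=\sum_{j\le d}\chi_b(\sigma_j),\\
q_i=\sum_{b:\,m_b>0}\chi_b(\sigma_i)\frac{a_b}{m_b}.
\end{gathered}
\end{equation}

\begin{definition}[The Student $S_\eps$]
If $\rank W\le\kappa$, output $W$. Otherwise form $Q(W)=\sum_iq_iv_iv_i^\top$ from \eqref{eq:weights}, draw $\Pi\sim\mu(Q(W))$, and output $\Theta=W\Pi$.
\end{definition}

Equal singular values receive equal weights, so $Q(W)$ does not depend on the choice of SVD. Its trace is $\sum_ba_b=\kappa$. Sampling $\Theta$ requires one SVD and one orthogonalization.

\begin{theorem}[Stable Low-Rank Approximation]\label{thm:main}
For all $k,d,\kappa$ and $\eps\in(0,1]$, the rank-$\kappa$ student $S_\eps$ has the following properties.
\begin{itemize}
\item[(i)] For every $W$ and $\Theta\sim S_\eps(W)$, almost surely
\[
\sigma_j(W-\Theta)\le(1+\eps)\,\sigma_{\kappa+j}(W)\quad\text{for all }j\ge1.
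\]
\item[(ii)] For all $W,W'$,
\[
\dW_2\big(S_\eps(W),S_\eps(W')\big)\le\frac C\eps\,\|W-W'\|.
\]
\end{itemize}
\end{theorem}
\begin{proof}[Proof Sketch]
Only singular values within a factor $1+\eps$ of each other are mixed, which gives (i). For (ii), we move from $W$ to $W'$ and carry the Gaussian vectors along a linear flow. The flow is fast in directions with $q_i$ near $0$, so we must show that the subspace rarely meets these directions. Gaussian integration by parts yields, for all $w\in[0,1]^d$,
\[
\sum_iw_i\,\E[v_i^\top\Pi v_i]\le C(u+\sqrt u),\qquad u=\sum_iw_iq_i .
\]
The fourth power in $\chi$ compensates for the square root. Directions with $q_i$ near $1$ are handled by passing to $I-\Pi$.
\end{proof}

Part (i) makes $\Theta$ optimal up to $1+\eps$ in every unitarily invariant norm at once. If $\sigma_\kappa\ge\sqrt{1+\eps}\,\sigma_{\kappa+1}$, then $\Theta$ is exactly the truncated SVD. Randomness is thus used only where the SVD is ill-conditioned.

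\begin{corollary}[Inherited Generalization]\label{cor:gen}
If the teacher is $s$-stable and $\ell(\cdot,z)$ is $L$-Lipschitz for every $z$, then the student $S_\eps$ satisfies
\[
|\gen_S^\circ|\le\frac C\eps\cdot\frac{Ls}{n}.
\]
\end{corollary}

The usual stability bound for the teacher is $|\gen_T|\le Ls/n$. The student keeps this bound up to the factor $C/\eps$, however much of the teacher the bottleneck discards.

\begin{remark}[Several Layers]
Squared $\dW_2$ distances add over independent blocks. Applying $S_\eps$ independently to each weight matrix of a network is therefore $C/\eps$-Lipschitz in the full parameter vector, with the same $C$ at every depth.
\end{remark}

\subsection{Lower Bounds for Randomized and Deterministic Students}
The factor $1/\eps$ is unavoidable, even if accuracy is required only on average and only in the Frobenius norm.

\begin{theorem}[Price of Accuracy]\label{thm:lower}
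Let $0<\eps<1/24$, and let $S$ be any rank-$\kappa$ student with $\E\|W-\Theta\|^2\le(1+\eps)^2\err(W)^2$ for all $W$.
\begin{itemize}
\item[(i)] There are $W\ne W'$ with
\[
\dW_1(S(W),S(W'))\ge\frac{\|W-W'\|}{48\eps}.
\]
\item[(ii)] If $136\eps\le s\le12\eps\sqrt n$, there are a law $P$, a $1$-Lipschitz loss with values in $[0,\sqrt2]$, and an $s$-stable teacher with
\[
\gen_S^\circ\ge\frac{s}{1024\,\eps n}.
\]
\end{itemize}
\end{theorem}
\begin{proof}[Proof Sketch]
Swapping two singular values that differ by $24\eps$ forces an accurate student to move by a constant. For (ii), the teacher performs this swap gradually as a function of a sample mean.
\end{proof}

For fixed $s$ and small fixed $\eps$, part (ii) applies to all large $n$ and matches Corollary~\ref{cor:gen}. Without randomness, no bound of that form holds.

\begin{theorem}[Deterministic Students Can Overfit]\label{thm:det}
Let $S$ be any deterministic rank-$\kappa$ student with $\|W-S(W)\|\le\alpha\,\err(W)$ for all $W$, and let $\kappa+1\ge16\alpha^2$. For every $n$ and every $s>0$ there are a law $P$, a $1$-Lipschitz loss with values in $[0,\frac12]$, and an $s$-stable teacher with $\gen_T=0$, such that
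\[
\gen_S^\circ\ge c\,\min\Big\{1,\sqrt{\tfrac1n\log\tfrac{\kappa+1}{8\alpha^2}}\Big\}.
\]
Moreover, the loss is constant on the ball of radius $\frac14$ around every output of the teacher.
\end{theorem}
\begin{proof}[Proof Sketch]
Kakutani's fixed point theorem gives a matrix near which $S$ takes at least $(\kappa+1)/(8\alpha^2)$ well-separated values. With arbitrarily small moves, the teacher selects the value that best fits the sample.
\end{proof}

The bound does not improve as $s\to0$, whereas $S_\eps$ has gap at most $Cs/(\eps n)$ on the same instance. Fixed point arguments play a similar role in lower bounds for list replicability \cite{cmy,dixon}.

\subsection{A Reduced-Rank Regression Case Study}
In \cite{lihe} the bottleneck is measured through predictions on the training features. We consider a bounded version of that setting. Let $\|x\|,\|y\|\le1$ and $\ell(\Theta,(x,y))=\|y-\Theta x\|^2$. For $\gamma\in(0,1]$, the teacher $W_T$ minimizes $J(\Theta)=L_{D_n}(\Theta)+\gamma\|\Theta\|^2$. With $A=(\gamma I+\frac1n\sum_ix_ix_i^\top)^{1/2}$, the cost of the bottleneck is
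\[
\mathrm{Apx}(\Theta):=J(\Theta)-J(W_T)=\|(W_T-\Theta)A\|^2 .
\]
Up to scaling, this quadratic form is the approximation term of \cite{lihe}.

\begin{proposition}[Stable Reduced-Rank Regression]\label{prop:ridge}
Draw $\tilde\Theta\sim S_\eps(W_TA)$ and put $\Theta=\tilde\Theta A^{-1}$. Then $\rank\Theta\le\kappa$,
\[
\mathrm{Apx}(\Theta)\le(1+\eps)^2\min_{\rank\Theta'\le\kappa}\mathrm{Apx}(\Theta')
\]
almost surely, and for every $P$,
\[
|\gen_S^\circ|\le\frac{C}{\gamma^{5/2}\,\eps n}.
\]
For the exact rank-$\kappa$ minimizer of $\mathrm{Apx}$, there is a law $P$ with $k=d=2$ and $\kappa=\gamma=1$ such that $\gen_S^\circ\ge1/(6\sqrt n)$ for all $n$.
\end{proposition}

For fixed $\gamma$, any fixed relative slack in the approximation cost therefore restores the teacher's $1/n$ rate.

\section{Conclusion and Future Work}
A low-rank student can inherit its teacher's stability. The optimal loss for accuracy $1+\eps$ is a factor of order $1/\eps$ at every rank and dimension, and randomness is necessary to attain it. Three questions remain. Our coupling depends on the pair of teachers, and we do not know whether one shared random seed can serve all pairs. Our generalization bounds are in expectation, and tail bounds over the student's randomness would be useful. Finally, the constant $C$ from our proof is large, and its best value is open.

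\onecolumn
\section{Appendix}
\subsection{Preliminary Tools}

\subsubsection{Standard facts}
\begin{itemize}
\item[(F1)] (Rellich \cite{kato}.) A real-analytic family of symmetric matrices on an interval has real-analytic eigenvalues and a real-analytic orthonormal eigenbasis.
\item[(F2)] (\cite{bhatia}.) Let $f$ be smooth, and let $f[x,y]=(f(x)-f(y))/(x-y)$, with $f[x,x]=f'(x)$. In an eigenbasis of a symmetric matrix $M$ with eigenvalues $\lambda_j$, the derivative of $f(M)$ in a symmetric direction $N$ has entries $f[\lambda_j,\lambda_l]N_{jl}$. Hence $\|f(M)-f(M')\|\le\sup|f'|\,\|M-M'\|$, with the supremum over an interval containing both spectra.
\item[(F3)] (Kakutani.) A set-valued map from a nonempty compact convex subset of $\R^m$ to itself, with nonempty convex values and closed graph, has a fixed point.
\item[(F4)] (Sudakov minoration for Bernoulli processes \cite{talagrand}.) If $t_1,\dots,t_M$ have pairwise Euclidean distances at least $a$ and entries at most $b$ in absolute value, and $\xi$ is a uniform sign vector, then $\E\max_j\langle\xi,t_j\rangle\ge c\min\{a\sqrt{\log M},a^2/b\}$.
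\end{itemize}

\subsubsection{Basic properties of Gaussian rounding}
Write $\bPi=I-\Pi$. If $0\prec Q\prec I$, then $\Pi\sim\mu(Q)$ projects onto the range of $X=\Sigma^{1/2}G$, where $\Sigma=Q(I-Q)^{-1}$ and $G$ is a $d\times r$ standard Gaussian matrix.

\begin{lemma}[Complements and limits]\label{lem:basic}
Let $0\preceq Q\preceq I$ have integer trace $r$, with $0<r<d$.
\begin{itemize}
\item[(a)] If $0\prec Q\prec I$ and $\Pi\sim\mu(Q)$, then $\bPi\sim\mu(I-Q)$.
\item[(b)] As $\eta\downarrow0$, $\mu\big((1-\eta)Q+\eta\frac rdI\big)\to\mu(Q)$ in $\dW_2$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The orthogonal complement of $\Sigma^{1/2}\mathrm{range}(G)$ is $\Sigma^{-1/2}(\mathrm{range}(G)^\perp)$. The subspace $\mathrm{range}(G)^\perp$ is uniformly distributed, and $\Sigma^{-1}=(I-Q)Q^{-1}$.

(b) Work in an eigenbasis of $Q$. Order the rows as $\mathcal K$, $\mathcal F$, and then those with $q_i=0$. Let $B$ be the diagonal matrix $\Sigma^{1/2}$ for the perturbed weights. Its entries tend to $\infty$ on $\mathcal K$, to $\sqrt{q_i/(1-q_i)}$ on $\mathcal F$, and to $0$ elsewhere. Almost surely $G_{\mathcal K}$ has full row rank. Let the columns of $N$ be an orthonormal basis of its kernel, chosen as a function of $G_{\mathcal K}$. Multiplying $BG$ on the right by the invertible matrix $[G_{\mathcal K}^+B_{\mathcal K}^{-1},\,N]$ preserves its range, and the product converges to
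\[
\begin{pmatrix}I&0\\0&\diag\big(\sqrt{q_i/(1-q_i)}\big)_{i\in\mathcal F}\,G_{\mathcal F}N\\0&0\end{pmatrix}.
\]
Here $G_{\mathcal F}N$ is standard Gaussian with $r-|\mathcal K|\le|\mathcal F|$ columns, so the limit has full column rank. The projections therefore converge almost surely to a projection with law $\mu(Q)$. They are bounded, so they converge in $L^2$.
\end{proof}

\subsubsection{Small singular values and leverage scores}
In the next two lemmas, $Q=\diag(q_i)$ with $0<q_i<1$ and $\sum_iq_i=r$ an integer. The matrix $X\in\R^{d\times r}$ has independent rows $x_i\sim\mathcal N(0,\frac{q_i}{1-q_i}I_r)$. Let $M=X^\top X$ have eigenvalues $\lambda_1,\dots,\lambda_r$, which are almost surely positive. Then $\Pi=XM^{-1}X^\top\sim\mu(Q)$. Put
\[
\rho=\tr\big(\tfrac14I+M\big)^{-1},\qquad N(t)=\#\{l:\lambda_l\le t\}.
\]

\begin{lemma}[Small singular values]\label{lem:small}
We have $\E\rho\le11$, and $\E N(t)\le54\sqrt t$ for $0<t\le\frac14$.
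\end{lemma}
\begin{proof}
Let $y_l$ be the left singular vector of $X$ belonging to $\lambda_l$. Put $c_l=y_l^\top Qy_l\in[0,1]$ and $V=\sum_l(1-c_l)$. Let $x_{il}$ be the coordinates of $x_i$ in the corresponding eigenbasis of $M$. Then
\begin{equation}\label{eq:cl}
\sum_ix_{il}^2=\lambda_l,\qquad\sum_iq_ix_{il}^2=\lambda_lc_l,\qquad\sum_iq_i=r=V+\sum_lc_l .
\end{equation}

\emph{Step 1. Integration by parts.}
Let $f$ be smooth on $[0,\infty)$, with $f$ and $f'$ bounded, and suppose that $g(\lambda)=\lambda f(\lambda)$ takes values in $[0,1]$. The derivative of $M$ with respect to $x_i$ in direction $e$ is $ex_i^\top+x_ie^\top$. By (F2),
\begin{equation}\label{eq:div}
\operatorname{div}_{x_i}\big(f(M)x_i\big)=\tr f(M)+\sum_lx_{il}^2\Big(\sum_jf[\lambda_j,\lambda_l]+f'(\lambda_l)\Big).
\end{equation}
Using \eqref{eq:cl} and $f(\lambda_j)+\lambda_lf[\lambda_j,\lambda_l]=g[\lambda_j,\lambda_l]$, we get
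\[
\sum_iq_i\operatorname{div}_{x_i}\big(f(M)x_i\big)=V\tr f(M)+\sum_lc_lT_l,\qquad
T_l:=\sum_jg[\lambda_j,\lambda_l]+\lambda_lf'(\lambda_l).
\]
Let $\phi=\min\{1,(\rho-1)_+\}$ and $F_i=\phi\,f(M)x_i$. This field is locally Lipschitz with polynomially bounded derivatives, so Stein's identity gives $(1-q_i)\E[x_i^\top F_i]=q_i\E[\operatorname{div}_{x_i}F_i]$. Sum over $i$. The left side becomes
\[
\E\Big[\phi\sum_l(1-c_l)g(\lambda_l)\Big]\le\E[\phi V].
\]
Since $\nabla_{x_i}\rho=-2(\frac14I+M)^{-2}x_i$, the terms in which $\phi$ is differentiated sum to
\[
-2\cdot\mathbf 1\{1<\rho<2\}\sum_l\frac{c_l\,g(\lambda_l)}{(\frac14+\lambda_l)^2}\ \ge\ -8\rho\,\mathbf 1\{1<\rho<2\}\ \ge\ -16 .
\]
Therefore
\begin{equation}\label{eq:master}
\E\Big[\phi\Big(V\big(\tr f(M)-1\big)+\sum_lc_lT_l\Big)\Big]\le16 .
\end{equation}

\emph{Step 2. The mean of $\rho$.}
Take $f(\lambda)=1/(\frac14+\lambda)$, so that $\tr f(M)=\rho$, and put $\theta_l=f(\lambda_l)/4\in[0,1]$. Then $\sum_jg[\lambda_j,\lambda_l]=\rho\theta_l$ and $\lambda f'(\lambda)\ge-f(\lambda)$. Also $V+\sum_lc_l\theta_l\ge\sum_l\theta_l=\rho/4$. Where $\phi>0$ we have $\rho>1$, so the factor multiplying $\phi$ in \eqref{eq:master} is at least
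\[
(\rho-1)\Big(V+\sum_lc_l\theta_l\Big)-\rho\ \ge\ \frac{\rho(\rho-5)}4 .
\]
Where $\phi<1$ we have $\rho(\rho-5)\le0$. Hence $\E[\rho(\rho-5)]\le\E[\phi\,\rho(\rho-5)]\le64$. Jensen's inequality gives $(\E\rho)^2-5\,\E\rho\le64$, so $\E\rho\le11$.

\emph{Step 3. Counting small eigenvalues.}
Take $f(\lambda)=\big((t+\lambda)(\frac14+\lambda)\big)^{-1/2}$. Then $g$ is increasing with values in $[0,1]$, and $\tr f(M)\ge\rho$. Dropping the nonnegative terms with $j\ne l$ from $T_l$ gives
\[
T_l\ge f(\lambda_l)+2\lambda_lf'(\lambda_l)
=f(\lambda_l)\Big(\frac t{t+\lambda_l}-\frac{\lambda_l}{\frac14+\lambda_l}\Big)
\ge\frac{tf(\lambda_l)}{t+\lambda_l}-\frac1{\frac14+\lambda_l}.
\]
By \eqref{eq:master} and Step 2,
\[
\E\Big[\phi\Big(V\big(\tr f(M)-1\big)+\sum_lc_l\frac{tf(\lambda_l)}{t+\lambda_l}\Big)\Big]\le27 .
\]
The integrand is nonnegative. If $\lambda_l\le t$ for some $l$, then $\rho\ge2$, $\phi=1$, and $f(\lambda_l)\ge t^{-1/2}\ge2$. In that case the integrand is at least
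\[
\frac1{2\sqrt t}\Big(V+\sum_{l:\,\lambda_l\le t}c_l\Big)\ge\frac{N(t)}{2\sqrt t}.
\]
Thus $\E N(t)\le54\sqrt t$.
\end{proof}

\begin{lemma}[Leverage scores]\label{lem:lev}
For $w\in[0,1]^d$ and $u=\sum_iw_iq_i$,
\[
\sum_iw_i\,\E\Pi_{ii}\le255\,(u+\sqrt u).
\]
The same holds with $(\Pi,q_i)$ replaced by $(\bPi,1-q_i)$.
\end{lemma}
\begin{proof}
Assume $u>0$ and put $\Psi=\sum_lu/(u+\lambda_l)$. Checking the cases $\lambda\le\frac14$ and $\lambda>\frac14$ shows that
\[
\frac u{u+\lambda}\le\int_0^{1/4}\mathbf 1\{\lambda\le t\}\frac{u\,dt}{(u+t)^2}+\frac{2u}{\frac14+\lambda}.
\]
Since $\int_0^\infty u\sqrt t\,(u+t)^{-2}dt=\frac\pi2\sqrt u$, Lemma~\ref{lem:small} gives $\E\Psi\le85\sqrt u+22u$. Now split
\[
\Pi_{ii}=x_i^\top(uI+M)^{-1}x_i+x_i^\top\big(M^{-1}-(uI+M)^{-1}\big)x_i .
\]
The second terms are nonnegative and sum to $\Psi$. For the first, use Stein's identity and \eqref{eq:div} with the decreasing function $f(\lambda)=1/(u+\lambda)$:
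\[
\E\big[x_i^\top(uI+M)^{-1}x_i\big]\le\frac{q_i}{1-q_i}\,\E\tr f(M)=\frac{q_i}{1-q_i}\cdot\frac{\E\Psi}u .
\]
So the indices with $q_i\le\frac12$ contribute at most $3\,\E\Psi$. The others have $\Pi_{ii}\le1\le2q_i$ and contribute at most $2u$. The last claim follows from Lemma~\ref{lem:basic}(a).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Throughout, $e^{4h}=1+\eps\le2$ and $1/h\le6/\eps$. At most two of the $\chi_b$ are nonzero at any point, and two points at which the same $\chi_b$ is positive have ratio less than $e^{2h}$. For $0\le u\le1$ put $\zeta=(1-u)^4+u^4\ge\frac18$. Then $|\chi'(u)|=4u^3(1-u)^3/\zeta^2\le4\zeta^{-1/2}\chi(u)^{3/4}$. Hence $\chi_b$ is $C^1$ and
\begin{equation}\label{eq:chi}
|\chi_b'(\sigma)|\le\frac{12}{h\sigma}\,\chi_b(\sigma)^{3/4}.
\end{equation}

\subsubsection{The weights}
\begin{lemma}[Locality and regularity]\label{lem:weights}
Let $\sigma_{\kappa+1}\ge\tau>0$. The weights \eqref{eq:weights} satisfy the following.
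\begin{itemize}
\item[(a)] $q_i>0$ for $i\le\kappa$, and $q_i<1$ for $i>\kappa$.
\item[(b)] If $q_i>0$, then $\sigma_i>e^{-2h}\sigma_\kappa$. If $q_i<1$, then $\sigma_i<e^{2h}\sigma_{\kappa+1}$.
\item[(c)] With $\omega_{ij}=\min\{q_i+q_j,\,2-q_i-q_j\}$, we have $|q_i-q_j|\le\frac{48}{h\tau}\,\omega_{ij}^{3/4}\,|\sigma_i-\sigma_j|$.
\end{itemize}
\end{lemma}
\begin{proof}
We have $q_i>0$ exactly when $\sigma_i$ shares a bin with some $\sigma_j$, $j\le\kappa$. If $\sigma_i>0$, then
\begin{equation}\label{eq:comp}
1-q_i=\sum_{b:\,m_b>0}\chi_b(\sigma_i)\frac{m_b-a_b}{m_b},\qquad m_b-a_b=\sum_{j>\kappa}\chi_b(\sigma_j),
\end{equation}
so $q_i<1$ exactly when $\sigma_i$ shares a bin with some $\sigma_j$, $j>\kappa$. If $\sigma_i=0$, then $q_i=0$. This proves (a) and (b).

For (c), let $\varphi=\sum_b(a_b/m_b)\chi_b$, with $0/0=0$. It vanishes on $[0,\tau/2]$, so $q_i=\varphi(\max\{\sigma_i,\tau/2\})$. By \eqref{eq:chi}, $|\varphi'(\sigma)|\le\frac{24}{h\sigma}\varphi(\sigma)^{3/4}$, and the same holds for $1-\varphi=\sum_b(1-a_b/m_b)\chi_b$. So $\varphi^{1/4}$ and $(1-\varphi)^{1/4}$ are $\frac{12}{h\tau}$-Lipschitz on $[\tau/2,\infty)$. Now apply $|x-y|\le4(x+y)^{3/4}|x^{1/4}-y^{1/4}|$ to $(q_i,q_j)$ and to $(1-q_i,1-q_j)$.
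\end{proof}

\subsubsection{Motion of the random subspace}
\begin{lemma}\label{lem:motion}
Let $W_t=W+t\Delta$, and suppose that $\sigma_{\kappa+1}(W_t)\ge\tau>0$ for $0\le t\le1$. Then
\[
\dW_2\big(\mu(Q(W_0)),\mu(Q(W_1))\big)\le\frac{C\|\Delta\|}{h\tau}.
\]
\end{lemma}
\begin{proof}
\emph{Step 1. Differentiating the weights.}
Apply (F1) to $W_t^\top W_t$. After finitely many times are removed, each remaining interval has the following properties: the order of the eigenvalues is fixed, any two are either distinct or identically equal, and each is either positive or identically zero. Write $\chi_{ib}=\chi_b(\sigma_i)$ and $q_{ib}=\chi_{ib}a_b/m_b$, with $q_{ib}=0$ if $m_b=0$. Only finitely many bins have $a_b>0$ somewhere on the path.

Since $0\le\chi_{ib},a_b\le m_b$, we have $0\le q_{ib}\le\chi_{ib}$, and $|\dot q_{ib}|\le|\dot\chi_{ib}|+|\dot a_b|+|\dot m_b|$ where $m_b>0$. These three derivatives vanish where $m_b=0$. So $q_{ib}$ is $C^1$ on each interval, and $\dot q_{ib}=0$ wherever $q_{ib}=0$. The quantities $a_b,m_b$ are continuous across the removed times. Thus $Q_t=Q(W_t)$ is continuous and piecewise $C^1$, with bounded derivative.

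At a fixed time, express all $d\times d$ matrices in the basis $(v_i)$. Let $u_i=W_tv_i/\sigma_i$, or $u_i=0$ if $\sigma_i=0$, and put $\Delta_{ij}=u_i^\top\Delta v_j$. Then $\sum_{i,j}\Delta_{ij}^2\le\|\Delta\|^2$. Differentiating the spectral decompositions of $W_t^\top W_t$ and $Q_t$ gives $\dot\sigma_i=\Delta_{ii}$, $\dot Q_{ii}=\dot q_i$, and, for $i\ne j$,
\[
(\sigma_j^2-\sigma_i^2)\,v_i^\top\dot v_j=\sigma_i\Delta_{ij}+\sigma_j\Delta_{ji},\qquad
\dot Q_{ij}=(q_j-q_i)\,v_i^\top\dot v_j .
\]
If $\sigma_i=\sigma_j$, then $\dot Q_{ij}=0$. In all cases, Lemma~\ref{lem:weights}(c) gives
\begin{equation}\label{eq:Qij}
\dot Q_{ij}^2\le\frac C{(h\tau)^2}\,\omega_{ij}^{3/2}\,(\Delta_{ij}^2+\Delta_{ji}^2),\qquad i\ne j.
\end{equation}

\emph{Step 2. The coupling.}
Fix $\eta\in(0,1)$ and put $\tilde Q_t=(1-\eta)Q_t+\eta\frac\kappa dI$, with eigenvalues $\tilde q_i\in(0,1)$. By Lemma~\ref{lem:basic}(b), it suffices to prove the bound for $\tilde Q_t$ with a constant independent of $\eta$. Let $\Sigma_t=\tilde Q_t(I-\tilde Q_t)^{-1}$, and let $H_t$ be the symmetric solution of $\dot\Sigma=H\Sigma+\Sigma H$. Since $\dot\Sigma=(1-\eta)(I-\tilde Q)^{-1}\dot Q(I-\tilde Q)^{-1}$,
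\begin{equation}\label{eq:H}
H_{ij}=\frac{(1-\eta)\dot Q_{ij}}{\tilde q_i(1-\tilde q_j)+\tilde q_j(1-\tilde q_i)}.
\end{equation}
Solve $\dot X_t=H_tX_t$ from $X_0=\Sigma_0^{1/2}G$, with $G$ a $d\times\kappa$ standard Gaussian matrix. The columns of $X_t$ are independent centered Gaussians. Their covariance solves the same linear equation as $\Sigma_t$, so it equals $\Sigma_t$. The flow is invertible, so $X_t$ keeps full column rank. The projection $\Pi_t$ onto its range has law $\mu(\tilde Q_t)$, and
\[
\dot\Pi=\bPi H\Pi+\Pi H\bPi,\qquad\|\dot\Pi\|^2=2\|\bPi H\Pi\|^2 .
\]
By Minkowski's integral inequality, it remains to show that at each time not removed,
\begin{equation}\label{eq:speed}
\E\|\bPi H\Pi\|^2\le\frac{C\|\Delta\|^2}{(h\tau)^2}.
\end{equation}
The law of $\Pi$ is invariant under $\Pi\mapsto J\Pi J$ for every diagonal sign matrix $J$. So we may replace $H$ by $JHJ$ and average over uniform signs, which removes all cross terms:
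\begin{equation}\label{eq:split}
\E\|\bPi H\Pi\|^2=\E\|\bPi\diag(H_{ii})\Pi\|^2+\sum_{i<j}H_{ij}^2\,\E\|\bPi(e_ie_j^\top+e_je_i^\top)\Pi\|^2 .
\end{equation}

\emph{Step 3. Off-diagonal terms.}
Define $\tilde\omega_{ij}$ from $\tilde q$ as $\omega_{ij}$ was defined from $q$. Then $(1-\eta)\omega_{ij}\le\tilde\omega_{ij}\le1$. We have
\[
\|\bPi(e_ie_j^\top+e_je_i^\top)\Pi\|^2=\bPi_{ii}\Pi_{jj}+\bPi_{jj}\Pi_{ii}-2\Pi_{ij}^2\le\min\{\Pi_{ii}+\Pi_{jj},\ \bPi_{ii}+\bPi_{jj}\}.
\]
By Lemma~\ref{lem:lev}, its mean is at most $C\tilde\omega_{ij}^{1/2}$. The denominator in \eqref{eq:H} is at least $\frac12(\tilde q_i+\tilde q_j)(2-\tilde q_i-\tilde q_j)\ge\tilde\omega_{ij}/2$. By \eqref{eq:Qij},
\[
H_{ij}^2\le\frac C{(h\tau)^2}\,\tilde\omega_{ij}^{-1/2}(\Delta_{ij}^2+\Delta_{ji}^2).
\]
The powers of $\tilde\omega_{ij}$ cancel, so the sum in \eqref{eq:split} is at most $C\|\Delta\|^2/(h\tau)^2$.

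\emph{Step 4. Diagonal terms.}
By \eqref{eq:H}, $2H_{ii}=\dot{\tilde q}_i/\tilde q_i+\dot{\tilde q}_i/(1-\tilde q_i)$. Since $\sum_{j\ne i}\Pi_{ij}^2=\Pi_{ii}\bPi_{ii}$,
\begin{align}
\|\bPi\diag(H_{ii})\Pi\|^2&=\frac12\sum_{i,j}(H_{ii}-H_{jj})^2\Pi_{ij}^2\le2\sum_iH_{ii}^2\,\Pi_{ii}\bPi_{ii}\nonumber\\
&\le\sum_i\Big(\frac{\dot{\tilde q}_i}{\tilde q_i}\Big)^2\Pi_{ii}+\sum_i\Big(\frac{\dot{\tilde q}_i}{1-\tilde q_i}\Big)^2\bPi_{ii}.\label{eq:diag}
\end{align}
Only indices in $\mathcal F=\{i:0<q_i<1\}$ contribute, because $\dot q_i=0$ when $q_i\in\{0,1\}$. Let $\mathcal B$ be the set of bins with $\chi_{ib}>0$ for some $i\in\mathcal F$. By Lemma~\ref{lem:weights}(b), these bins are supported in $[\tau/2,\infty)$. So \eqref{eq:chi} gives
\begin{equation}\label{eq:chidot}
|\dot\chi_{jb}|\le\Lambda\,\chi_{jb}^{3/4}|\dot\sigma_j|\quad\text{for all }j\text{ and }b\in\mathcal B,\qquad\Lambda:=\frac{24}{h\tau}.
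\end{equation}
Put $w_{ib}=(1-\eta)q_{ib}/\tilde q_i$, so that $\sum_bw_{ib}\le1$. Logarithmic differentiation of $q_{ib}$ and the Cauchy--Schwarz inequality give, for $i\in\mathcal F$,
\begin{equation}\label{eq:three}
\Big(\frac{\dot{\tilde q}_i}{\tilde q_i}\Big)^2\le3\sum_{b\in\mathcal B:\,q_{ib}>0}w_{ib}\Big[\Big(\frac{\dot\chi_{ib}}{\chi_{ib}}\Big)^2+\Big(\frac{\dot a_b}{a_b}\Big)^2+\Big(\frac{\dot m_b}{m_b}\Big)^2\Big].
\end{equation}
Fix $b\in\mathcal B$ with $a_b>0$, and let $\mathcal E_b=\sum_{j:\chi_{jb}>0}\dot\sigma_j^2$. Since $w_{ib}\tilde q_i\le\chi_{ib}\le1$, Lemma~\ref{lem:lev} with a single nonzero weight gives $w_{ib}\E\Pi_{ii}\le C\chi_{ib}^{1/2}$. By \eqref{eq:chidot},
\[
\sum_{i:\,\chi_{ib}>0}w_{ib}\Big(\frac{\dot\chi_{ib}}{\chi_{ib}}\Big)^2\E\Pi_{ii}\le C\Lambda^2\mathcal E_b .
\]
Next let $y$ be either $a_b$ or $m_b$, so that $y=\sum_{j\in\mathcal J}\chi_{jb}$ for a fixed index set $\mathcal J$. Since $\sum_iw_{ib}\tilde q_i\le a_b\le y$, Lemma~\ref{lem:lev} gives $\sum_iw_{ib}\E\Pi_{ii}\le C(y+\sqrt y)$. By \eqref{eq:chidot} and the Cauchy--Schwarz inequality,
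\[
\dot y^2\le\Lambda^2\mathcal E_b\sum_{j\in\mathcal J}\chi_{jb}^{3/2}\le\Lambda^2\mathcal E_b\min\{y,y^{3/2}\}.
\]
Therefore
\[
\Big(\frac{\dot y}y\Big)^2\sum_iw_{ib}\E\Pi_{ii}\le C\Lambda^2\mathcal E_b\,(y+\sqrt y)\min\{y^{-1},y^{-1/2}\}\le2C\Lambda^2\mathcal E_b .
\]
Each singular value lies in at most two bins, so $\sum_b\mathcal E_b\le2\|\Delta\|^2$. By \eqref{eq:three}, the first sum in \eqref{eq:diag} has mean at most $C\Lambda^2\|\Delta\|^2$.

By \eqref{eq:comp}, the same argument bounds the second sum, with $(\Pi,q_i,\tilde q_i,a_b)$ replaced by $(\bPi,1-q_i,1-\tilde q_i,m_b-a_b)$. This proves \eqref{eq:speed}.
\end{proof}

\subsubsection{Accuracy}
\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Assume $\rank W>\kappa$, since otherwise $\Theta=W$. By Lemma~\ref{lem:weights}(a), the indices with $q_i=1$ are at most $\kappa$, and those with $q_i=0$ exceed $\kappa$. The range of $\bPi$ is therefore the orthogonal sum of $\mathrm{span}\{v_i:q_i=0\}$ and a subspace of $\mathrm{span}\{v_i:i\in\mathcal F\}$ of dimension $p=\#\{i\in\mathcal F:i>\kappa\}$.

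Apart from zeros, the singular values of $W-\Theta=W\bPi$ are thus the $\sigma_i$ with $q_i=0$ and $p$ further values, each at most $\max_{i\in\mathcal F}\sigma_i$. By Lemma~\ref{lem:weights}(b), $\max_{\mathcal F}\sigma_i\le(1+\eps)\min_{\mathcal F}\sigma_i$. Match the $p$ values with the indices $i\in\mathcal F$ that exceed $\kappa$, and sort both lists.
\end{proof}

\subsubsection{Stability}
\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Put $\Delta=W'-W$. If the segment from $W$ to $W'$ contains a matrix of rank at most $\kappa$, then $\err(W)+\err(W')\le\|\Delta\|$. By (i), every coupling then satisfies $\|\Theta-\Theta'\|\le(2+\eps)\|\Delta\|$.

Otherwise $\sigma_{\kappa+1}$ is continuous and positive on the segment. By subdividing it and using the triangle inequality for $\dW_2$, we may assume that $\tau\le\sigma_{\kappa+1}\le2\tau$ throughout, for some $\tau>0$. Couple $\Pi$ and $\Pi'$ optimally. By Lemma~\ref{lem:motion}, $(\E\|\Pi-\Pi'\|^2)^{1/2}\le C\|\Delta\|/(h\tau)$.

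It remains to check that large singular values do not amplify this motion. Let $R$ project onto the $v_i$ with $\sigma_i>6\tau$. Let $R'$ project onto the right singular vectors $v_j'$ of $W'$ with $\sigma_j'\le3\tau$. Since $2e^{2h}<3$, Lemma~\ref{lem:weights}(b) gives $R\bPi=0$ and $R'\bPi'=\bPi'$. Hence
\[
W\Pi-W'\Pi'=-\Delta\Pi'+W(I-R)(\Pi-\Pi')+WRR'\bPi',
\]
whose norm is at most $\|\Delta\|+6\tau\|\Pi-\Pi'\|+\|WRR'\|$. We bound the last term as in Wedin's theorem \cite{wedin}. From $W'^\top W'-W^\top W=W^\top\Delta+\Delta^\top W'$,
\[
(\sigma_j'^2-\sigma_i^2)\,v_i^\top v_j'=\sigma_i\,u_i^\top\Delta v_j'+\sigma_j'\,u_j'^\top\Delta v_i .
\]
For $\sigma_j'\le\sigma_i/2$ this gives $\sigma_i|v_i^\top v_j'|\le\frac43|u_i^\top\Delta v_j'|+\frac23|u_j'^\top\Delta v_i|$. Taking the $\ell_2$ norm over the pairs with $\sigma_i>6\tau$ and $\sigma_j'\le3\tau$ yields $\|WRR'\|\le2\|\Delta\|$. Altogether,
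\[
\dW_2(S_\eps(W),S_\eps(W'))\le(3+6C/h)\|\Delta\|,
\]
and $1/h\le6/\eps$ completes the proof.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:gen}}
\begin{proof}
By Theorem~\ref{thm:main}(ii), $W\mapsto\E_{\Theta\sim S_\eps(W)}\ell(\Theta,z)$ is $CL/\eps$-Lipschitz. So $\bar\ell(D,z):=\E[\ell(\Theta,z)\mid D_n=D]$ changes by at most $CLs/(\eps n)$ when one example of $D$ is replaced. Let $D_n^{(i)}$ be $D_n$ with $Z_i$ replaced by an independent copy. Then $Z_i$ is independent of $D_n^{(i)}$, which gives the standard identity \cite{be}
\begin{equation}\label{eq:replace}
\gen_S^\circ=\frac1n\sum_{i=1}^n\E\big[\bar\ell(D_n^{(i)},Z_i)-\bar\ell(D_n,Z_i)\big].
\end{equation}
Each term is at most $CLs/(\eps n)$ in absolute value.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
In this subsection and the next, square matrices of size $\kappa+1$ are placed in the upper left corner of $\R^{k\times d}$, and $\R^{\kappa+1}$ is identified with the first coordinates of $\R^d$.

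\begin{proof}
\emph{Step 1. Two nearby teachers with distant students.}
Let $\theta=1-24\eps$, $W^0=\diag(I_{\kappa-1},1,\theta)$, and $W^1=\diag(I_{\kappa-1},\theta,1)$. Let $T^j$ be $W^j$ with $\theta$ replaced by $0$, and put $R^j=W^j-T^j$. The matrix $T^j$ is a best rank-$\kappa$ approximation of $T^j+R^j/\theta=I_{\kappa+1}$. So every $\Theta$ of rank at most $\kappa$ satisfies $2\langle R^j,\Theta-T^j\rangle\le\theta\|\Theta-T^j\|^2$, and hence
\[
\|W^j-\Theta\|^2-\theta^2\ge(1-\theta)\|\Theta-T^j\|^2 .
\]
For $\Theta\sim S(W^j)$ the left side has mean at most $3\eps$. Thus $\E\|\Theta-T^j\|\le\sqrt{1/8}=\sqrt2/4$.

The function $f(\Theta)=\min\{\sqrt2,\|\Theta-T^0\|\}$ is $1$-Lipschitz, with $f(T^0)=0$ and $f(T^1)=\sqrt2$. Its mean is at most $\sqrt2/4$ under $S(W^0)$ and at least $3\sqrt2/4$ under $S(W^1)$. So $\dW_1(S(W^0),S(W^1))\ge\sqrt2/2$, while $\|W^0-W^1\|=24\sqrt2\,\eps$. This proves (i).

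\emph{Step 2. A stable teacher.}
Put $w=24\sqrt2\,\eps/s$. The assumptions on $s$ give $w\le\frac14$ and $nw^2\ge8$. Let the $Z_i$ be Bernoulli$(p)$ with sample mean $\bar Z$, and set
\[
\ell(\Theta,z)=(1-z)f(\Theta),\qquad
W_T=W^0+\mathrm{clip}_{[0,1]}\Big(\frac12+\frac{\bar Z-1/2}w\Big)(W^1-W^0).
\]
Replacing one example moves $W_T$ by at most $24\sqrt2\,\eps/(wn)=s/n$.

\emph{Step 3. The gap.}
Let $F(p)=\E_pf(\Theta)$, a polynomial in $p$. The score identity, familiar from fingerprinting arguments \cite{dwork}, gives
\[
\gen_S^\circ=\E_p[(\bar Z-p)f(\Theta)]=\frac{p(1-p)}nF'(p).
\]
By Chebyshev's inequality, $|\bar Z-p|>w/2$ has probability at most $1/(nw^2)\le\frac18$. Outside this event, $W_T=W^0$ when $p=\frac12-w$, and $W_T=W^1$ when $p=\frac12+w$. So $F(\frac12-w)\le3\sqrt2/8$ and $F(\frac12+w)\ge5\sqrt2/8$. By the mean value theorem, some $p\in[\frac14,\frac34]$ has $F'(p)\ge\sqrt2/(8w)=s/(192\eps)$. Since $p(1-p)\ge\frac3{16}$, (ii) follows.
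\end{proof}

\subsection{Proof of Theorem~\ref{thm:det}}
\begin{proof}
\emph{Step 1. A fixed point.}
Let $N=\kappa+1$, and let $\mathcal D$ be the set of positive semidefinite $N\times N$ matrices of trace one. For $\varrho\in\mathcal D$ put
\[
W(\varrho)=I_N+\alpha N^{3/2}\big(\varrho-\lambda_{\min}(\varrho)I_N\big),
\]
so that $\err(W(\varrho))=1$. Let $\mathcal C(\varrho)$ be the set of all limits of $S(W_m)$ along sequences $W_m\to W(\varrho)$. Every $\Theta\in\mathcal C(\varrho)$ has rank at most $\kappa$ and satisfies $\|W(\varrho)-\Theta\|\le\alpha$. The map $\mathcal C$ has nonempty values and compact graph. Define
\[
\Phi(\varrho)=\mathrm{conv}\big\{vv^\top:\ v\in\R^N,\ \|v\|=1,\ \Theta v=0\text{ for some }\Theta\in\mathcal C(\varrho)\big\}\subset\mathcal D .
\]
This set is nonempty because $N>\kappa$. By Carath\'eodory's theorem and compactness, $\Phi$ has closed graph. By (F3) there is a finite convex combination $\varrho=\sum_jp_jv_jv_j^\top$ with unit vectors $v_j\in\R^N$, matrices $\Theta_j\in\mathcal C(\varrho)$, and $\Theta_jv_j=0$. Write $W=W(\varrho)$.

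\emph{Step 2. Many separated outputs.}
Since $\|Wv_j\|=\|(W-\Theta_j)v_j\|\le\alpha$, we have $\tr(W\varrho W^\top)\le\alpha^2$. If $\lambda_{\max}(\varrho)>2/N$, then $\lambda_{\max}(\varrho)-\lambda_{\min}(\varrho)>1/N$, and this trace would exceed $\frac2N\cdot\alpha^2N=2\alpha^2$. So $\lambda_{\max}(\varrho)\le2/N$. For each $l$ it follows that
\[
\sum_jp_j\|(W-\Theta_l)v_j\|^2=\tr\big((W-\Theta_l)\varrho(W-\Theta_l)^\top\big)\le\frac{2\alpha^2}N .
\]
If $\|\Theta_j-\Theta_l\|\le\frac12$, then $\|(W-\Theta_l)v_j\|\ge\|Wv_j\|-\frac12\ge\frac12$. Such indices $j$ therefore have total weight at most $8\alpha^2/N$. Hence a maximal family of the $\Theta_j$ with pairwise distances above $\frac12$ has $M\ge N/(8\alpha^2)\ge2$ members.

By the definition of $\mathcal C(\varrho)$, there are $W_1,\dots,W_M$ within distance $\frac12\min\{1,s/n\}$ of $W$ whose outputs $S(W_j)$ have pairwise distances above $\frac12$.

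\emph{Step 3. The learning problem.}
Let $P$ be uniform on $\{-1,1\}^M$, and put
\[
\ell(\Theta,z)=\frac14-\sum_{j=1}^Mz_j\Big(\frac14-\|\Theta-S(W_j)\|\Big)_+ .
\]
The summands are $1$-Lipschitz with disjoint supports, so $\ell$ is $1$-Lipschitz with values in $[0,\frac12]$. Let $\bar Z\in\R^M$ be the sample mean. The teacher outputs $W_j$ for the first $j$ that maximizes $\bar Z_j$. All its outputs lie within $s/n$ of each other, so it is $s$-stable.

Since $\err(W_j)\ge\frac12$, the loss equals $\frac14$ on the ball of radius $\frac14$ around each $W_j$. In particular $\gen_T=0$. The student has population risk $\frac14$ and empirical risk $\frac14-\frac14\max_j\bar Z_j$. By (F4) with $a=\sqrt{2/n}$ and $b=1/n$,
\[
\gen_S^\circ=\frac14\,\E\max_j\bar Z_j\ge c\min\big\{1,\sqrt{\log M/n}\big\}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ridge}}
\begin{proof}
\emph{Step 1. Accuracy.}
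Put $B=W_TA$. Multiplication by $A$ preserves rank, so the minimum of $\mathrm{Apx}$ over rank at most $\kappa$ is $\err(B)^2$. Also $\mathrm{Apx}(\Theta)=\|B-\tilde\Theta\|^2$. Now apply Theorem~\ref{thm:main}(i).

\emph{Step 2. Stability.}
Let $\Gamma=\frac1n\sum_iy_ix_i^\top$. Then $B=\Gamma A^{-1}$, $\|\Gamma\|\le1$, and $\|\tilde\Theta\|^2\le\|B\|^2=J(0)-J(W_T)\le1$. Use primes for a dataset that differs in one example. Both $\|\Gamma-\Gamma'\|$ and $\|A^2-A'^2\|$ are at most $2/n$. By (F2) with $f(x)=x^{-1/2}$ on $[\gamma,\infty)$,
\[
\|A^{-1}-A'^{-1}\|\le\frac{\gamma^{-3/2}}n,\qquad\text{and hence}\qquad\|B-B'\|\le\frac{3\gamma^{-3/2}}n .
\]
Under the coupling from Theorem~\ref{thm:main}(ii),
\[
\E\|\Theta-\Theta'\|\le\gamma^{-1/2}\,\E\|\tilde\Theta-\tilde\Theta'\|+\|A^{-1}-A'^{-1}\|\le\frac C{\gamma^2\eps n}.
\]
Both outputs lie in the ball of radius $\gamma^{-1/2}$, on which the loss is bounded and $4\gamma^{-1/2}$-Lipschitz. Identity \eqref{eq:replace} gives the bound on $|\gen_S^\circ|$.

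\emph{Step 3. The exact minimizer.}
Let $y=x$ be uniform on $\{e_1,e_2\}$, with empirical frequencies $\hat p_1,\hat p_2$, and put $\hat p=\max_i\hat p_i$. For $\gamma=1$ we have $B=\diag(\hat p_i/\sqrt{1+\hat p_i})$. If $\hat p=\frac12$, the empirical and population risks coincide. Otherwise the exact student keeps the more frequent coordinate. Its loss is $(1+\hat p)^{-2}\le\frac49$ on that point and $1$ on the other. Khintchine's inequality gives $\E|\hat p_1-\frac12|\ge1/(2\sqrt{2n})$, so
\[
\gen_S^\circ=\E\Big[\big(\hat p-\tfrac12\big)\big(1-(1+\hat p)^{-2}\big)\Big]\ge\frac59\cdot\frac1{2\sqrt{2n}}\ge\frac1{6\sqrt n}.\qedhere
\]
\end{proof}

\end{document}
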